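# PAC-Bayes Bounds for Meta-Learning with Cross-Task Priors Are Information Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In meta-learning, the prior of a task is learned from other tasks. PAC-Bayes analyses usually pay for this with a divergence from a data-free hyper-prior. This paper instead lets each prior be an arbitrary function of a prescribed set of other tasks, with cyclic dependence allowed, and determines which bounds remain true. A weighted sum of PAC-Bayes bounds holds with a single confidence term if and only if its weights define a valid entropy inequality. With one prior per task, the best confidence exponent of any bound, at every value of the losses and divergences, equals the broadcast rate of index coding on the dependence graph. We obtain bounds whose effective number of tasks is polynomially larger than martingale and Hölder arguments provide. Conversely, every balanced information inequality, including the non-Shannon ones, is a PAC-Bayes bound, so no finite list of bounds is complete. When a single hyper-posterior is compared with all the hyper-priors, the best single split of the tasks is optimal up to logarithmic terms.

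## 1 Introduction

A learning algorithm needs prior knowledge to generalize from a small sample. Meta-learning extracts this knowledge from related tasks (Baxter, 2000). In the PAC-Bayes formulation the knowledge is a prior distribution, and each task is certified through the divergence between its posterior and that prior.

The prior is computed from data, and the analysis must pay for this. The usual payment is a divergence between a hyper-posterior and a data-free hyper-prior, which is large for large models. One can avoid it by computing the prior of each task from other tasks only. Each task then satisfies an ordinary PAC-Bayes bound.

These bounds are dependent, however. Suppose every task produces a fair bit, and every prior predicts its own task's bit to be the parity of the others. With probability $1/2$ all predictions are correct, so the tasks together carry the evidence of one. The question is therefore: *when tasks learn their priors from one another, how much evidence is left?*

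The framework of Rezazadeh (2022) gives this question a precise form. It multiplies the exponential moments of the environment and of the tasks, each raised to a power, and applies Markov's inequality once. The product is evaluated there for data-free priors, and data-dependent priors are left open. In this paper we determine the allowed powers for every pattern of data sharing. We also prove converses that apply to bounds of any form.

**Related Work.** PAC-Bayes meta-learning began with Pentina and Lampert (2014) and Amit and Meir (2018). The recent bounds of Zakerinia et al. (2024) and Zakerinia and Lampert (2025) retain a data-free distribution at the top level. Rivasplata et al. (2020) reduce data-dependent priors to an exponential moment, which can be controlled under privacy assumptions (Dziugaite and Roy, 2018).

Without such assumptions, the available tools are data splitting (Ambroladze et al., 2006; Dziugaite et al., 2021), exchanging two halves of the sample (Mhammedi et al., 2019), sequential priors (Blum et al., 1999; Haddouche and Guedj, 2022), and fractional covers (Janson, 2004; Ralaivola et al., 2010). These amount to sequential conditioning followed by averaging. We show that they do not give all valid bounds.

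Our proofs borrow from information theory. The duality between entropy and product inequalities follows Carlen and Cordero-Erausquin (2009). The passage from entropies to sets follows Chan and Yeung (2002); see also Romashchenko et al. (2002). Index coding is due to Birk and Kol (1998), and its relation to guessing is known (Riis, 2007; Alon et al., 2008). Chan and Grant (2008) embedded entropy functions in network coding, and Sun and Jafar (2015) showed that index coding needs non-Shannon inequalities. To our knowledge, the equivalence of these subjects with PAC-Bayes bounds is new.

**Contributions.**

- We characterize all valid weighted PAC-Bayes bounds with cross-task priors. We give matching converses for one prior per task and for one shared hyper-posterior (Section 3).
- We recover existing bounds as particular choices of weights (Section 4).
- We give a bound without a hyper-level divergence and a polynomial improvement over sequential conditioning and averaging. We also embed the entire entropy cone in PAC-Bayes bounds (Section 5).
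- We identify the best sharing pattern when the learner may choose it freely (Section 6).

## 2 Notations, Definitions and Methods

Logarithms are natural, spaces are standard Borel, and losses lie in $[0,1]$. We write $\mathrm{KL}(Q\|P)$ for relative entropy and $\mathrm{kl}(q,p)$ for its Bernoulli version. Also, $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$.

### 2.1 Conventional single-task learning

Let $O$ denote the data. A *score* is a function $\phi(w,O)$ with $\xi=\sup_w\mathbb E e^{\phi(w,O)}<\infty$. For a prior $P$ and any posterior $Q$ of finite divergence, the Donsker–Varadhan inequality gives

$$\mathbb E_Q\phi-\mathrm{KL}(Q\|P)\le\log\mathbb E_Pe^{\phi}.\tag{1}$$

If $P$ is independent of $O$, the right side is at most $\log(\xi/\delta)$ with probability at least $1-\delta$.

A jointly convex comparator of the training loss $\hat L$ and the true loss $L$ can serve as a score, with Jensen's inequality applied afterwards. For $M$ i.i.d. examples (Maurer, 2004),

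$$\mathbb E e^{M\,\mathrm{kl}(\hat L(w),L(w))}\le M+1.\tag{2}$$

### 2.2 Meta-learning with cross-task priors

Tasks $T_1,\dots,T_N$ are i.i.d., and task $i$ supplies an i.i.d. sample $S_i$ of size $M$. Put $O_i=(T_i,S_i)$. The training and true losses on task $i$ are $\hat L_i$ and $L_i$, extended linearly to distributions.

A hyperparameter $u$ determines a prior $P_u$ and a base-learner $Q(u,S)$. Its meta-generalization loss is $\mathcal L(u)=\mathbb E L_1(Q(u,S_1))$.

A *fold* $f=(B_f\mid A_f)$ is a pair of disjoint subsets of $[N]$ with $B_f\neq\emptyset$. It carries:

- a prior $P_f$, which is an arbitrary measurable function of $S_{A_f}$;
- a score $\phi_f(w,O_{B_f})$, with constant $\xi_f$;
- a posterior $Q_f$, which may depend on all the data.

The parameter $w$ may be a hypothesis, a hyperparameter, or a tuple of these. A *design* is a finite list of folds. It is *simple* if it consists of one fold $(i\mid A_i)$ for each task. In that case we say that $i$ *sees* the tasks in $A_i$.

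### 2.3 Entropy and index coding

For finitely valued random variables $X=(X_1,\dots,X_N)$, define

$$C(X)=\sum_iH(X_i)-H(X),\qquad C_f(X)=\sum_{i\in B_f}H(X_i)-H(X_{B_f}\mid X_{A_f}).$$

For a fold $(i\mid A)$, we have $C_f(X)=I(X_i;X_A)$.

A linear form in joint entropies is *balanced* if it vanishes for independent variables. A *polymatroid* is a nondecreasing submodular set function $h$ with $h(\emptyset)=0$. The closure of the set of entropy functions $I\mapsto H(X_I)$ of $n$ variables is denoted by $\overline\Gamma{}_n^*$.

A simple design defines an *index coding* problem. Receiver $i$ wants message $i$ and knows the messages in $A_i$. A sender who knows all messages broadcasts one symbol, from which every receiver must decode without error. For $x\ge0$, let $R(x)$ be the smallest sufficient broadcast alphabet size when message $i$ has $\lceil e^{x_i}\rceil$ possible values.

## 3 General PAC-Bayes Bounds with Cross-Task Priors

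**Theorem 3.1 (Characterization).** Fix a design and weights $a_f\ge0$. The following are equivalent.

(i) For every $i$, $c_i:=\sum_{f:\,i\in B_f}a_f\le1$, and for every finitely valued $X$,
$$\sum_fa_fC_f(X)\le C(X).\tag{3}$$

(ii) For arbitrary independent $O_1,\dots,O_N$ and nonnegative functions $E_f(O_{A_f\cup B_f})$ with $\mathbb E[E_f\mid O_{A_f}]\le1$,
$$\mathbb E\prod_fE_f^{a_f}\le1.\tag{4}$$

(iii) For every learning problem, all priors and scores, and every $\delta\in(0,1)$, with probability at least $1-\delta$ all posteriors satisfy
$$\sum_fa_f\Big[\mathbb E_{Q_f}\phi_f-\mathrm{KL}(Q_f\|P_f)-\log\xi_f\Big]\le\log\frac1\delta.\tag{5}$$

(iv) There is a sequence $\varepsilon_M=o(M)$ such that, for every $M$, every binary classification problem, all priors and every $\delta$, with probability at least $1-\delta$ all posteriors satisfy
$$\sum_fa_f\Big[M|B_f|\,\mathrm{kl}\big(\hat L_f(Q_f),L_f(Q_f)\big)-\mathrm{KL}(Q_f\|P_f)\Big]\le\log\frac1\delta+\varepsilon_M.$$
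Here the parameter of fold $f$ consists of one classifier for each task in $B_f$, and $\hat L_f,L_f$ are averages over those tasks.

*Proof.* See Appendix A.

We call such weights *valid* and denote their set by $\mathcal A$. By (i), $\mathcal A$ is compact, convex and closed under decreasing coordinates. By (iv), a violation of (3) cannot be repaired by lower-order terms.

Theorem 3.1 concerns weighted sums. For one prior per task, the next theorem shows that no other form of bound has a better exponent. Define

$$\beta(x)=\max_{a\in\mathcal A}\sum_ia_ix_i\qquad(x\ge0).$$

**Theorem 3.2 (Task level).** Fix a simple design.

(a) The function $\beta$ is the broadcast rate: $\beta(x)=\lim_{t\to\infty}t^{-1}\log R(tx)$.

(b) Fix $0\le q_i<p_i<1$ and $k_i\ge0$. Let $\delta_M$ be the supremum, over learning problems and priors, of the probability that some posteriors satisfy
$$\hat L_i(Q_i)\le q_i,\qquad L_i(Q_i)\ge p_i,\qquad\mathrm{KL}(Q_i\|P_i)\le Mk_i\qquad\text{for all }i.\tag{6}$$
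Then
$$\lim_{M\to\infty}\frac1M\log\frac1{\delta_M}=\beta(x),\qquad x_i=\big(\mathrm{kl}(q_i,p_i)-k_i\big)_+.$$
The limit is attained by binary classification problems.

*Proof.* See Appendix B.

Take $\delta=e^{-Md}$ with $M$ large. If $d<\beta(x)$, then (5) rules out the event (6). If $d>\beta(x)$, no valid bound does.

At the environment level, one often wants a single hyper-posterior to be compared with several hyper-priors. Partition the tasks into groups $G_1,\dots,G_g$. For each nonempty $\Omega\subseteq[g]$, let the hyper-prior $\mathcal P_\Omega$ be computed from the groups outside $\Omega$. Put

$$\tilde L_c(u)=\frac1{|G_c|}\sum_{i\in G_c}L_i(Q(u,S_i)),\qquad\eta=g\log(2N+2).$$

**Theorem 3.3 (Environment level).**

(a) With probability at least $1-\delta$, for all $\mathcal Q$ and $\Omega$,
$$\sum_{c\in\Omega}|G_c|\,\mathrm{kl}\big(\tilde L_c(\mathcal Q),\mathcal L(\mathcal Q)\big)\le\mathrm{KL}(\mathcal Q\|\mathcal P_\Omega)+\log\frac1\delta+\eta.$$

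(b) Fix $p\in(0,1)$, $\delta\le1/4$, and $q_c\in[0,1]$ with each $q_c|G_c|$ an integer. There are a learning problem and hyper-priors with the following property. With probability greater than $\delta$, some $\mathcal Q$ has $\mathcal L(\mathcal Q)=p$ and $\tilde L_c(\mathcal Q)=q_c$ for all $c$, and satisfies, for all $\Omega$,
$$\mathrm{KL}(\mathcal Q\|\mathcal P_\Omega)\le\Big(\sum_{c\in\Omega}|G_c|\,\mathrm{kl}(q_c,p)-\log\frac1\delta\Big)_++\eta+3.$$

*Proof.* See Appendix C.

Part (a) is ordinary data splitting with a union bound. Part (b) shows that all splitting bounds can be tight simultaneously. Hence, up to $O(\eta)$ in the divergences, no combination of them improves on the best one.

## 4 Re-obtaining Existing Results

Call folds $f_1,\dots,f_m$ *sequential* if $B_{f_j}$ is disjoint from $A_{f_l}\cup B_{f_l}$ whenever $l<j$. Integrating in reverse order proves (4) for their indicator vector. Hölder's inequality extends (4) to convex combinations of such vectors. We call these weights *elementary*.

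| Method | Folds | Weights |
|---|---|---|
| Classic bound of Rezazadeh (2022) | $([N]\mid\emptyset)$ and each $(i\mid\emptyset)$ | $1/2$ and $1/N$ |
| Data splitting | $(A^c\mid A)$ | $1$ |
| Exchanging halves | $(A^c\mid A)$ and $(A\mid A^c)$ | $1/2$ each |
| Sequential priors | $(i\mid1,\dots,i-1)$ | $1$ each |
| Leave one task out | $(i\mid[N]\setminus\{i\})$ | $1/N$ each |

In the first row, $N\ge2$. The scores are $2(N-1)$ and $2(M-1)$ times the squared environment and task gaps, and the task parameter is the pair $(u,w)$. All rows are elementary, as are the weights obtained from fractional covers by folds with disjoint data.

## 5 New PAC-Bayes Bounds for Meta-Learning

For a simple design, define the *effective number of tasks* and the task penalty by

$$N_{\rm eff}=\max_{a\in\mathcal A}\frac{N^2}{\sum_i1/a_i},\qquad\rho(K)=\sqrt{\frac K{2M}}+\sqrt{\frac{\log(M+1)}{2M}}.$$

The harmonic–arithmetic mean inequality gives $N_{\rm eff}\le\beta(\mathbf1)$. Equality holds for vertex-transitive designs, by averaging $a$ over symmetries.

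**Theorem 5.1.** Fix a simple design.

(a) With probability at least $1-\delta$, all posteriors satisfy
$$\frac1N\sum_iL_i(Q_i)\le\frac1N\sum_i\Big[\hat L_i(Q_i)+\rho\big(\mathrm{KL}(Q_i\|P_i)\big)\Big]+\sqrt{\frac{\log(1/\delta)}{2MN_{\rm eff}}}.\tag{7}$$
Moreover, $N_{\rm eff}$ is the largest constant for which this holds for all problems, priors, $M$ and $\delta$.

(b) Let $\mathcal Q_i$ be any hyper-posterior computed from $S_{A_i}$, and let $\bar{\mathcal Q}=N^{-1}\sum_i\mathcal Q_i$. Write $Q_{i,u}=Q(u,S_i)$. With probability at least $1-\delta$,
$$\mathcal L(\bar{\mathcal Q})\le\frac1N\sum_i\mathbb E_{u\sim\mathcal Q_i}\Big[\hat L_i(Q_{i,u})+\rho\big(\mathrm{KL}(Q_{i,u}\|P_u)\big)\Big]+\Big(1+\frac1{\sqrt M}\Big)\sqrt{\frac{\log(1/\delta)}{2N_{\rm eff}}}.\tag{8}$$

*Proof.* See Appendix D.

Bound (8) has no hyper-level divergence. Its last term accounts for the whole environment-level gap. We claim optimality of $N_{\rm eff}$ only in (7).

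Elementary weights can lose a polynomial factor in these bounds. The graph in the next result is the one used by Blasiak et al. (2011) for index coding.

**Proposition 5.2.** Index the tasks by $\mathbb Z_5^k$. Let $i$ see $j$ when their first differing coordinates differ by $\pm1$. Then $N_{\rm eff}=(5/2)^k\approx N^{0.569}$, whereas elementary weights give at most $2^k\approx N^{0.431}$.

*Proof.* See Appendix E.

Even Shannon's inequalities do not give all valid bounds. Consider four tasks with the following folds.

| Fold | $6a_f$ | Fold | $6a_f$ |
|---|---|---|---|
| $(3,4\mid1,2)$ | 1 | $(1\mid4)$ | 2 |
| $(2\mid1,3,4)$ | 4 | $(1,4\mid\emptyset)$ | 1 |
| $(1\mid2,3,4)$ | 1 | $(3,4\mid\emptyset)$ | 3 |
| $(3\mid1)$ | 1 | $(2,3\mid\emptyset)$ | 1 |
| $(1\mid3)$ | 2 | $(2,4\mid\emptyset)$ | 1 |

Every $c_i$ equals $1$, and expanding (3) gives exactly

$$2I(X_3;X_4)\le I(X_1;X_2)+I(X_1;X_3,X_4)+3I(X_3;X_4\mid X_1)+I(X_3;X_4\mid X_2).$$

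Zhang and Yeung (1998) proved that this inequality holds for all random variables but fails for some polymatroids. The table therefore gives a valid PAC-Bayes bound that does not follow from submodularity.

The phenomenon is general, and it already occurs with one prior per task. For $n\ge2$, define a simple design $\mathcal F_n$ with tasks $v_i$ and $y_{i,A}$, where $i\in[n]$ and $A\subseteq[n]\setminus\{i\}$:

- task $v_i$ sees all tasks $y_{i,A}$;
- task $y_{i,A}$ sees $v_j$ for $j\in A$, and $y_{i,A'}$ for $A'\ne A$.

For a polymatroid $h$ on $[n]$, put

$$x^h_{v_i}=h(i),\qquad x^h_{y_{i,A}}=h(i)+h(A)-h(A\cup\{i\}),\qquad r^h=2\sum_ih(i)-h([n]).$$

**Theorem 5.3 (Universality).** For the design $\mathcal F_n$:

(a) Every balanced linear form $\Lambda$ in the entropies of $n$ variables determines explicit weights $a(\Lambda)$. They are valid if and only if $\Lambda\ge0$ for all finitely valued random variables.

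(b) A polymatroid $h$ belongs to $\overline\Gamma{}_n^*$ if and only if $\beta(x^h)\le r^h$.

*Proof.* See Appendix F.

**Corollary 5.4.** For the simple design $\mathcal F_4$, which has 36 tasks, $\mathcal A$ is not a polytope. Thus no finite list of bounds generates all valid bounds by Hölder's inequality.

*Proof.* Otherwise Theorem 5.3(b) would describe $\overline\Gamma{}_4^*$ by finitely many linear inequalities. Matúš (2007) proved that this cone is not polyhedral. ∎

A preprint of Yashfe (2025) proves that membership of an integer vector in $\overline\Gamma{}_n^*$, with $n$ part of the input, is undecidable. Granting that result, Theorem 5.3(b) implies that no algorithm decides whether $\beta(x)\le r$, given a simple design and integers $x_i,r$. Nothing else here depends on that preprint.

## 6 Meta-Learning Algorithm

To use (8), run any meta-learner on each permitted collection $S_{A_i}$, evaluate it on task $i$, and deploy the mixture of the outputs. Any valid weights give a usable lower bound on $N_{\rm eff}$. Checking (3) over all polymatroids is a linear program and is sufficient for validity.

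A communication network or a data-sharing agreement may impose the design. If the learner can choose it, there is a simple optimum.

**Proposition 6.1.** For every design, all valid weights, and every $r\in[N]$,
$$\sum_{f:\,|A_f|\ge N-r}a_f|B_f|\le r.$$
The design $(i\mid1,\dots,i-1)$ with unit weights attains equality for all $r$ simultaneously.

*Proof.* See Appendix E.

Thus no pattern of reuse puts more weight on well-trained priors than processing the tasks in order.

## 7 Numerical Examples

The following values are exact and are verified in Appendix E.

| Simple design | Best value from elementary weights | $N_{\rm eff}$ |
|---|---|---|
| Sequential | $N$ | $N$ |
| $g$ equal groups, each seeing all other groups | $N/g$ | $N/g$ |
| Ring of five tasks | $2$ | $5/2$ |
| Proposition 5.2 | $2^k$ | $(5/2)^k$ |
| $\mathbb Z_3^k$, where $i$ sees $j$ if $j-i\in\{0,1\}^k\setminus\{0\}$ | $2^k$ | $2^k$ |

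In the last design no two tasks see each other. Their conditionally centered gaps are therefore uncorrelated, and the variance behaves as for $3^k$ independent tasks. The tails nevertheless correspond to only $2^k$ tasks. This also marks the scope of the converses in Theorems 3.1, 3.2 and 5.1. They concern small $\delta$, or bounds valid for all $\delta$. At a fixed moderate $\delta$, Chebyshev's inequality can be better.

### 7.1 Conclusion

For priors that are arbitrary functions of other tasks, weighted PAC-Bayes bounds are equivalent to entropy inequalities. With one prior per task, the optimal exponent is an index coding rate. With one shared hyper-posterior, data splitting is optimal up to logarithmic terms. The exact answer at fixed confidence remains open, as does its refinement for priors known to be stable.

## A Proof of Theorem 3.1

Folds of weight zero can be discarded. For a subset $\mathcal K$ of a product set, $\mathcal K_I$ denotes its projection onto the coordinates in $I$.

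**(i) ⇒ (ii).** Let $\mu$ be the product law of the $O_i$. For $\nu$ with $\mathrm{KL}(\nu\|\mu)<\infty$, put $k(I)=\mathrm{KL}(\nu_I\|\mu_I)$. We claim that

$$\sum_fa_f\big[k(A_f\cup B_f)-k(A_f)\big]\le k([N]).\tag{9}$$

On finite spaces, with $X\sim\nu$,
$$k(I)=\sum_{i\in I}\big(H(X_i)+k(\{i\})\big)-H(X_I).$$
The right side of (9) minus its left side is therefore
$$C(X)-\sum_fa_fC_f(X)+\sum_i(1-c_i)k(\{i\})\ge0.$$
On general spaces, quantize each coordinate by increasing finite partitions that generate its $\sigma$-field. The quantized relative entropies converge to the finite values $k(I)$, which proves (9).

By truncation and monotone convergence, we may assume that the $E_f$ are bounded. Let $G=\prod_fE_f^{a_f}$ and $Z=\mathbb EG$. We may assume $Z>0$. For $d\nu=(G/Z)\,d\mu$,
$$\log Z=\sum_fa_f\mathbb E_\nu\log E_f-k([N]).$$

The integral of $E_f$ under $\nu_{A_f}\otimes\mu_{B_f}$ is at most $1$. Hence (1) and the chain rule give
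$$\mathbb E_\nu\log E_f\le\mathrm{KL}(\nu_{A_f\cup B_f}\|\nu_{A_f}\otimes\mu_{B_f})=k(A_f\cup B_f)-k(A_f).$$
By (9), $\log Z\le0$.

**(ii) ⇒ (iii).** Set $E_f=\xi_f^{-1}\mathbb E_{P_f}e^{\phi_f}$. Independence of $O_{A_f}$ and $O_{B_f}$ gives $\mathbb E[E_f\mid O_{A_f}]\le1$. By Markov's inequality, $\sum_fa_f\log E_f\le\log(1/\delta)$ with probability at least $1-\delta$. Apply (1) to each fold.

**(iii) ⇒ (iv).** Take $\phi_f(w)=M\sum_{i\in B_f}\mathrm{kl}(\hat L_i(w_i),L_i(w_i))$. By (2), $\xi_f\le(M+1)^{|B_f|}$. Joint convexity of $\mathrm{kl}$ gives (iv) with $\varepsilon_M=O(\log(M+1))$.

**(iv) ⇒ (i).** Let $J=2^M$. Consider a nonempty $\mathcal K'\subseteq[J]^N$ such that each fiber of $\mathcal K'_{A_f\cup B_f}\to\mathcal K'_{A_f}$ has at most $\lambda_f$ elements.

Use Lemma G.2 with $J_i=J$, $p_i=1/2$ and $q_i=0$, and let $W_i$ be the selected classifiers. Let $P_f$ be uniform on the tuples $w_{B_f}$ with $(W_{A_f},w_{B_f})\in\mathcal K'_{A_f\cup B_f}$. Choose it arbitrarily if there are none. Let $Q_f$ be the point mass at $W_{B_f}$.

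With probability at least $2^{-N}|\mathcal K'|/J^N$, we have $W\in\mathcal K'$ and all training losses vanish. On this event, $\mathrm{KL}(Q_f\|P_f)\le\log\lambda_f$. Also, $M\,\mathrm{kl}(0,1/2)=\log J$. Applying (iv) with $\delta$ equal to half of this probability bound yields

$$\sum_fa_f\log\frac{J^{|B_f|}}{\lambda_f}\le\log\frac{J^N}{|\mathcal K'|}+(N+1)\log2+\varepsilon_M.\tag{10}$$

Taking $\mathcal K'=\{w:w_i=1\}$ and letting $M\to\infty$ gives $c_i\le1$.

Now let $X$ have rational probabilities, and let $\mathcal K$ be its type class of length $m$ from Lemma G.1. Take $M=bm$, where the fixed integer $b\ge1$ ensures $J\ge|\mathcal K_i|$ for all $i$. Put $s_i=\lfloor J/|\mathcal K_i|\rfloor$, embed $\mathcal K_i\times[s_i]$ in $[J]$, and let $\mathcal K'$ be the image of $\mathcal K\times\prod_i[s_i]$.

Since $J/2\le s_i|\mathcal K_i|\le J$, Lemma G.1 gives
$$\log\frac{J^N}{|\mathcal K'|}=mC(X)+O(\log m),\qquad\log\frac{J^{|B_f|}}{\lambda_f}=mC_f(X)+O(\log m),$$
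where $\lambda_f$ is the common fiber size. Dividing (10) by $m$ and taking the limit proves (3). Continuity of entropy removes the rationality assumption. ∎

## B Proof of Theorem 3.2

**Recoverable sets.** Call a subset of $\prod_i[n_i]$ *recoverable* if, on that set, each coordinate $i$ is a function of the coordinates in $A_i$. Let $\alpha(n_1,\dots,n_N)$ be the largest density of such a set, and define
$$\psi(x)=-\log\alpha(\lceil e^{x_1}\rceil,\dots,\lceil e^{x_N}\rceil).$$

Restriction to a uniformly random sub-box preserves recoverability and expected density, so $\psi$ is nondecreasing. Products of recoverable sets are recoverable, so $\psi$ is subadditive. Singletons give $\psi(x)\le\sum_ix_i+N\log2$.

By Fekete's lemma, $\beta^*(x)=\lim_t\psi(tx)/t$ exists. It is monotone, sublinear and at most $\sum_ix_i$. Changing the argument of $\psi$ by $o(t)$ does not change this limit.

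The fibers of an index code are recoverable, so $R\ge1/\alpha$. Conversely, identify $[n_i]$ with $\mathbb Z_{n_i}$. Translates of a recoverable set are recoverable, and $1+\lfloor\alpha^{-1}\sum_i\log n_i\rfloor$ random translates cover the product with positive probability. Broadcasting the index of a translate that contains the messages gives a code. This standard argument (Alon et al., 2008) shows that $\beta^*$ is the broadcast rate.

**Proof that $\beta\le\beta^*$.** Let $d_i$ be the decoders of a largest recoverable set, extended arbitrarily. For independent uniform $U_i\in[n_i]$, apply (4) to
$$E_i=n_i\mathbf1\{d_i(U_{A_i})=U_i\}.$$
This gives $\alpha\prod_in_i^{a_i}\le1$ for every $a\in\mathcal A$.

**Proof that $\beta^*\le\beta$.** We first show that, for $X$ with rational probabilities,

$$\beta^*\big((I(X_i;X_{A_i}))_i\big)\le C(X).\tag{11}$$

Let $\mathcal K$ be the type class of length $m$, and set
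$$\lambda_i=\frac{|\mathcal K_{A_i\cup\{i\}}|}{|\mathcal K_{A_i}|},\qquad n_i=\left\lceil\frac{|\mathcal K_i|}{2N\lambda_i}\right\rceil.$$
Choose maps $\theta_i:[n_i]\to\mathcal K_i$ with all values independent and uniform. Call $z\in\prod_i[n_i]$ *good* if $\theta(z)\in\mathcal K$ and there are no $i$ and $z_i'\ne z_i$ with
$$\big(\theta_{A_i}(z_{A_i}),\theta_i(z_i')\big)\in\mathcal K_{A_i\cup\{i\}}.$$

The good points form a recoverable set. Given $\theta(z)\in\mathcal K$, the probability that $z$ is not good is at most
$$\sum_i\frac{(n_i-1)\lambda_i}{|\mathcal K_i|}\le\frac12.$$
Some choice of maps therefore gives density at least
$$\frac{|\mathcal K|}{2\prod_i|\mathcal K_i|}=e^{-mC(X)-O(\log m)}.$$
Since $\log n_i=mI(X_i;X_{A_i})+O(\log m)$, this proves (11).

Fix $x\ge0$. The function $z\mapsto\beta^*(z_+)$ is finite and sublinear on $\mathbb R^N$. Hence there is a vector $a$ with $\langle a,z\rangle\le\beta^*(z_+)$ for all $z$, and with equality at $x$. Taking $z=\pm e_i$ gives $0\le a_i\le1$. Equation (11) and continuity give (3). Thus $a\in\mathcal A$ and $\beta^*(x)\le\beta(x)$. This proves (a).

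**Upper bound on $\delta_M$.** Let $E_i=(M+1)^{-1}\mathbb E_{P_i}e^{M\,\mathrm{kl}(\hat L_i,L_i)}$. On the event (6), inequality (1) gives $E_i\ge e^{Mx_i}/(M+1)$ whenever $x_i>0$. Choose $a$ attaining $\beta(x)$, with $a_i=0$ whenever $x_i=0$. By (4),
$$\delta_M\le(M+1)^Ne^{-M\beta(x)}.$$

**Lower bound on $\delta_M$.** Put
$$\pi_i=\Pr\{\mathrm{Bin}(M,p_i)\le Mq_i\},\qquad s_i=\lfloor e^{Mk_i}\rfloor,\qquad n_i=\lceil(s_i\pi_i)^{-1}\rceil.$$
The binomial large-deviation estimate gives $\log n_i=Mx_i+o(M)$.

Use Lemma G.2 with $J_i=n_is_i$, and split dictionary $i$ into $n_i$ bins of size $s_i$. The index $U_i$ of the bin containing $W_i$ is uniform. Take a largest recoverable set, with decoders $d_i$. Let $P_i$ be uniform on bin $d_i(U_{A_i})$, and let $Q_i$ be the point mass at $W_i$.

With probability at least $2^{-N}\alpha(n_1,\dots,n_N)=e^{-M\beta(x)-o(M)}$, all bins are guessed correctly and $\hat L_i(W_i)\le q_i$ for all $i$. Then $\mathrm{KL}(Q_i\|P_i)=\log s_i\le Mk_i$ and $L_i(Q_i)=p_i$, so (6) holds. ∎

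## C Proof of Theorem 3.3

**(a)** For fixed $u$, the variables $L_i(Q(u,S_i))$ are i.i.d. in $[0,1]$ with mean $\mathcal L(u)$. By (2), the score $\sum_{c\in\Omega}|G_c|\,\mathrm{kl}(\tilde L_c(u),\mathcal L(u))$ has $\xi\le(N+1)^g$. Apply (1), Jensen's and Markov's inequalities, and a union bound over $\Omega$.

**(b)** Let
$$\pi_c=\Pr\{\mathrm{Bin}(|G_c|,p)=q_c|G_c|\}\ge\frac{e^{-|G_c|\mathrm{kl}(q_c,p)}}{N+1}.$$
Write $\pi_\Omega=\prod_{c\in\Omega}\pi_c$ and $\pi=\pi_{[g]}$, and set $J=\lceil4\delta/\pi\rceil$.

A task is a vector $T\in\{0,1\}^J$ of independent Bernoulli$(p)$ entries, and all its examples equal $T$. Hypothesis $u\in[J]$ has loss $T(u)$. Both $P_u$ and $Q(u,S)$ are the point mass at $u$, so $\mathcal L(u)=p$.

Say that $u$ *matches* group $c$ if $\tilde L_c(u)=q_c$. Let $\mathcal P_\Omega$ be uniform on the hyperparameters matching all groups outside $\Omega$, or arbitrary if there are none.

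Some $u$ matches every group with probability at least $1-e^{-4\delta}>2\delta$. Condition on the first such index $u^*$. This does not increase the probability that any other index matches all groups outside $\Omega$. The expected number of such other indices is therefore at most
$$(J-1)\pi/\pi_\Omega\le4\delta/\pi_\Omega.$$

By Markov's inequality and a union bound, with conditional probability at least $1/2$ these numbers are at most $2^{g+3}\delta/\pi_\Omega$ for all $\Omega$. Take $\mathcal Q$ to be the point mass at $u^*$. Then
$$\mathrm{KL}(\mathcal Q\|\mathcal P_\Omega)\le\log\Big(1+8e^\eta\,\delta\,e^{\sum_{c\in\Omega}|G_c|\mathrm{kl}(q_c,p)}\Big).$$
The claim follows because $\log9<3$. ∎

## D Proof of Theorem 5.1

Suppose that $\zeta_i$ is a function of $(O_i,O_{A_i})$ and that
$$\mathbb E[e^{\lambda\zeta_i}\mid O_{A_i}]\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\ge0).$$
Let $a$ attain $N_{\rm eff}$. Its entries are positive, since $N^{-1}\mathbf1\in\mathcal A$. Apply (4) to $E_i=\exp(\lambda_i\zeta_i-\lambda_i^2\sigma^2/2)$ with $\lambda_i=\lambda/(Na_i)$. Markov's inequality with the optimal $\lambda$ gives, with probability at least $1-\delta$,

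$$\frac1N\sum_i\zeta_i\le\sigma\sqrt{\frac{2\log(1/\delta)}{N_{\rm eff}}}.\tag{12}$$

**Proof of (7).** For a fixed prior $P$, define
$$\zeta(P,O_i)=\sup_Q\big[L_i(Q)-\hat L_i(Q)-\rho(\mathrm{KL}(Q\|P))\big].$$
This is measurable. Indeed, $\sqrt{K/(2M)}=\inf_t\{K/t+t/(8M)\}$ over positive rational $t$, and for each $t$ the supremum over $Q$ is given by the equality case of (1).

Put $Y=\log\mathbb E_Pe^{M\,\mathrm{kl}(\hat L_i,L_i)}\ge0$. Pinsker's inequality and (1) give
$$\zeta(P,O_i)\le\frac{\sqrt Y-\sqrt{\log(M+1)}}{\sqrt{2M}}.$$
By (2) and Jensen's inequality, $\mathbb E[\zeta(P,O_i)\mid T_i]\le0$. Replacing one example changes $\zeta$ by at most $1/M$. The bounded-differences inequality therefore gives $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2/(8M)}$ for $\lambda\ge0$. Apply (12) to $\zeta_i=\zeta(P_i,O_i)$ with $\sigma=1/(2\sqrt M)$.

**Proof of (8).** Use
$$\zeta_i=\mathbb E_{u\sim\mathcal Q_i}\big[\mathcal L(u)-L_i(Q_{i,u})\big]+\mathbb E_{u\sim\mathcal Q_i}\zeta(P_u,O_i).$$
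Given $O_{A_i}$, the first term is centered and lies in an interval of length $1$, so it has parameter $\sigma=1/2$. The second has parameter $1/(2\sqrt M)$ by Jensen's inequality. By Hölder's inequality the parameters add, and (12) gives (8).

**Optimality in (7).** Put $V=1/N_{\rm eff}$ and $x_i=(Na_i)^{-2}$. First-order optimality of $a$ on the convex set $\mathcal A$ gives $\beta(x)=\langle a,x\rangle=V$. Also, $N^{-1}\sum_i\sqrt{x_i}=V$.

Apply Theorem 3.2(b) with $k_i=0$, $p_i=1/2$ and $q_i=1/2-\epsilon\sqrt{x_i}$. For suitable problems, the average gap is at least $\epsilon V$, with zero divergences, with probability at least
$$\exp\big(-M[2\epsilon^2V+O(\epsilon^4)]-o(M)\big).$$
If (7) held with $N'$ in place of $N_{\rm eff}$, this probability would be at most $\exp(-2MN'\epsilon^2V^2+o(M))$. Letting $M\to\infty$ and then $\epsilon\to0$ gives $N'\le1/V$. ∎

## E Proofs of Propositions 5.2 and 6.1 and of the Examples

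**Proposition 5.2.** For $k=1$, we use the known entropy argument for the pentagon. Put $e_i=H(X_i\mid X_{i-1},X_{i+1})$, with indices modulo $5$. Then
$$
\begin{aligned}
H(X)&\le H(X_{1234})+e_5,\\
H(X)&\le H(X_{23})+H(X_5)+e_1+e_4,\\
H(X_{1234})+H(X_{23})&\le H(X_{123})+H(X_{234})\le\sum_{i=1}^4H(X_i)+e_2+e_3.
\end{aligned}
$$
Adding these gives $2H(X)\le\sum_iH(X_i)+\sum_ie_i$. This is (3) for $a_i=1/2$.

For general $k$, group the tasks by their first coordinate. For each group, form the product of $E_i^{2^{-(k-1)}}$ over its members. By induction, this product has conditional mean at most $1$ given the two neighboring groups. Applying (4) for the pentagon to the five products shows that $a_i=2^{-k}$ is valid. Hence $N_{\rm eff}\ge(5/2)^k$.

Conversely, the tasks in any translate of $\{0,1\}^k$ all see one another. Take uniform bits of even parity on this set and constants elsewhere. Inequality (3) shows that the weights on the set sum to at most $1$. Averaging over translates gives $\sum_ia_i\le(5/2)^k$.

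A sequential family contains no two tasks that see each other. It meets at most two of the five groups, so by induction it has at most $2^k$ members. Elementary weights therefore sum to at most $2^k$. ∎

**Proposition 6.1.** For $r=N$, sum the inequalities $c_i\le1$. For $r<N$, let $X_1,\dots,X_N$ be the values at distinct points of a uniform polynomial of degree less than $N-r$ over a field of size $q\ge N$.

Then $C(X)=r\log q$. If $|A_f|\ge N-r$, interpolation gives $C_f(X)=|B_f|\log q$. All other $C_f(X)$ are nonnegative, so (3) proves the inequality. Equality for the sequential design follows by counting. ∎

**The table in Section 7.** The first row is immediate. The other designs are vertex-transitive, so averaging a sequential family over symmetries gives an effective number equal to its size. Suitable families are one group, the set $\{0,2\}^k\subset\mathbb Z_5^k$, and the set $\{0,1\}^k\subset\mathbb Z_3^k$. Propositions 5.2 and 6.1 give the upper bounds except in the last row.

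That row is a product of directed cycles, as in Gadouleau and Riis (2011). Let $\Pi$ be the cyclic shift on $\mathbb F_2^3$. The matrix $(I+\Pi)^{\otimes k}$ has rank $2^k$ and unit diagonal, and row $i$ is supported on $\{i\}\cup A_i$. Its kernel is recoverable and has density $2^{-2^k}$. By Appendix B, $\beta(\mathbf1)\le2^k$. ∎

## F Proof of Theorem 5.3

The design $\mathcal F_n$ adapts the auxiliary-message constructions of Dougherty and Zeger (2006) and Maleki et al. (2014).

**Step 1: $h\in\overline\Gamma{}_n^*$ implies $\beta(x^h)\le r^h$.** First suppose that $h$ is the entropy function of $V=(V_1,\dots,V_n)$, with each $V_i$ uniform on a finite cyclic group. Given $V$, and independently for each $i$, choose $Y_i=(Y_{i,A})_A$ uniformly subject to $\sum_AY_{i,A}=V_i$.

Assign $V_i$ to task $v_i$ and $Y_{i,A}$ to task $y_{i,A}$. Any proper subfamily of $Y_i$ is uniform and independent of $V$. Hence the mutual informations in (3) form the vector $x^h$, and $C(V,Y)=r^h$. This proves the claim for such $h$.

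By Lemma G.1, every element of $\overline\Gamma{}_n^*$ is a limit of positive multiples of such entropy functions. Both sides of the claim are continuous and homogeneous in $h$, so it holds in general.

**Step 2: the weights.** In $\Lambda$, rewrite each negative term using
$$-H(V_I)=H(V_{[n]\setminus I}\mid V_I)-H(V).$$
Expand all the positive terms by the chain rule. This gives
$$\Lambda=\sum_{i,A}\lambda_{i,A}H(V_i\mid V_A)-tH(V),\qquad\lambda_{i,A}\ge0.$$
Adding one chain-rule identity ensures $t>0$. Balance implies $\sum_A\lambda_{i,A}=t$ for each $i$.

Define $a(\Lambda)$ by giving weight $1$ to $v_i$ and weight $\pi_{i,A}=\lambda_{i,A}/t$ to $y_{i,A}$. Direct substitution gives

$$r^h-\langle a(\Lambda),x^h\rangle=\Lambda(h)/t.\tag{13}$$

If $a(\Lambda)$ is valid, Step 1 and (13) show that $\Lambda\ge0$ on all entropy functions.

**Step 3: the converse in (a).** Suppose that $\Lambda\ge0$ on all entropy functions. Equivalently,
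$$\sum_{i,A}\pi_{i,A}I(V_i;V_A)\le C(V)\quad\text{for all }V.$$
Let $(V,Y)$ now be arbitrary finitely valued variables on the tasks of $\mathcal F_n$. Write $Y_{i,-A}$ for $Y_i$ without its entry $A$, and put
$$\epsilon_i=C(Y_i)+I(Y_i;V\mid V_i).$$
By the chain rule,
$$I(Y_{i,A};V_A,Y_{i,-A})\le C(Y_i)+I(Y_i;V_A)\le\epsilon_i+I(V_i;V_A).$$
Since $\sum_A\pi_{i,A}=1$, the left side of (3) is at most
$$C(V)+\sum_i\big[I(V_i;Y_i)+\epsilon_i\big]=C(V)+\sum_i\big[C(Y_i)+I(Y_i;V)\big].$$
This is at most $C(V,Y)$, because $H(V,Y)\le H(V)+\sum_iH(Y_i\mid V)$. All weights lie in $[0,1]$, so $a(\Lambda)$ is valid.

**Step 4: the converse in (b).** Let $h$ be a polymatroid with $\beta(x^h)\le r^h$. By Step 3 and (13), it satisfies every valid balanced inequality. By monotonicity, it also satisfies $h([n])\ge h([n]\setminus\{i\})$. Lemma G.3 gives $h\in\overline\Gamma{}_n^*$. ∎

## G General Lemmas

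**Lemma G.1 (Type classes; Chan and Yeung, 2002).** Let $X$ be finitely valued with rational probabilities, and let $m$ be a multiple of their common denominator. Let $\mathcal K$ be the set of arrays whose $m$ columns have the law of $X$ as their empirical distribution, with rows regarded as coordinates. Then
$$\log|\mathcal K_I|=mH(X_I)+O(\log m).$$
For $I\subseteq I'$, all fibers of $\mathcal K_{I'}\to\mathcal K_I$ have equal size. In particular, a uniform element of $\mathcal K$ has uniform projections.

*Proof.* Each $\mathcal K_I$ is the type class of $X_I$. Its size is a multinomial coefficient, and Stirling's formula gives the estimate. Column permutations act transitively on each type class and commute with projections. ∎

The next construction uses independent errors, as in the tightness arguments for Occam bounds (Langford, 2005).

**Lemma G.2.** Suppose that $J_i\Pr\{\mathrm{Bin}(M,p_i)\le Mq_i\}\ge1$ for each $i$. There is a binary classification problem with dictionaries of $J_i$ classifiers, each of true loss $p_i$, and selections $W_i=W_i(S_i)$ such that:

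- $W_i$ is uniform on dictionary $i$ and independent of $\hat L_i(W_i)$;
- $\Pr\{\hat L_i(W_i)\le q_i\}\ge1/2$.

*Proof.* All tasks have the same distribution, and the label is always $0$. An input contains one independent bit for every classifier, with mean $p_i$ for those in dictionary $i$. Each classifier outputs its bit. The input also contains an independent uniform number in $[0,1]$.

Let $W_i$ minimize $\hat L_i$ over dictionary $i$, breaking ties uniformly with the number in the first example. Symmetry gives the first property. The minimum exceeds $q_i$ with probability at most $(1-1/J_i)^{J_i}\le1/e$. ∎

**Lemma G.3 (Zhang and Yeung, 1997; Chan, 2003).** The set $\overline\Gamma{}_n^*$ is a closed convex cone. Every linear form that is nonnegative on it is the sum of a balanced form that is nonnegative on it and a nonnegative combination of the forms $h([n])-h([n]\setminus\{i\})$.
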